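\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage[margin=1in]{geometry}
\usepackage{times}

\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\OPT}{\mathcal{OPT}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{$k$-center Clustering: The Optimal Radius or Fewer Centers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The classical algorithms for $k$-center open $k$ centers and achieve twice the optimal radius, and no smaller factor is possible unless $P=NP$. We ask whether an algorithm that pays this factor must also spend all $k$ centers, and we show that it need not. For every fixed $s$, we give a polynomial time algorithm which, on \emph{every} metric, returns either an exactly optimal solution, or a solution with only $k-s$ centers whose radius is at most twice the optimum for $k$ centers.

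The result has two consequences beyond the worst case. First, $k$-center can be solved exactly whenever the optimal radius for $k-s$ centers is more than twice the optimal radius for $k$ centers. Such instances need not be stable: they can have exponentially many optimal clusterings. Second, $k$-center can be solved exactly under $(2,\epsilon)$-perturbation resilience when the optimal clusters have size at least $\delta\epsilon n$, for any fixed $\delta>0$. The previous exact algorithm, due to Balcan, Haghtalab, and White, requires $(3,\epsilon)$-perturbation resilience and clusters of size greater than $2\epsilon n$.

Under standard complexity assumptions, the constant 2 is best possible in all three statements, $s$ cannot be replaced by a computable unbounded function of $k$, and the main result fails for asymmetric $k$-center.
\end{abstract}

\tableofcontents

\section{Introduction}

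In the $k$-center problem, we are given $n$ points in a metric space, and we choose $k$ of them as centers so as to minimize the largest distance from a point to its nearest center. Let $r_j$ denote the optimal radius with $j$ centers, and let $r^*=r_k$. Simple greedy algorithms achieve radius $2r^*$ \cite{gonzalez,hs85}, and any smaller factor is NP-hard \cite{hn}. Measured by the radius alone, the worst case has been understood for forty years.

To obtain more, research has turned to assumptions on the input. A prominent one is $\alpha$-perturbation resilience \cite{bl,abs12}, under which stretching distances by factors of up to $\alpha$ leaves the optimal clustering intact. Balcan, Haghtalab, and White \cite{bhw} proved that $\alpha=2$ is the threshold for solving $k$-center exactly. They also studied $(\alpha,\epsilon)$-perturbation resilience, which allows $\epsilon n$ points to change clusters, and solved symmetric $k$-center when $\alpha=3$ and the clusters are large. A \emph{spare center} is at the heart of that proof. If two optimal clusters come close, then $k-1$ centers reach radius $3r^*$, and the center left over can be placed so as to contradict resilience. Hence the clusters are far apart, and easy to find.

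This argument raises a question that makes no reference to perturbations. \emph{Can $k$-center be hard on an instance where doubling the radius frees no center?} The hypothesis says only that $r_{k-1}>2r_k$, that is, the cost curve has an elbow at $k$. It implies neither that the clusters are far apart nor that they are unique. For example, take $k/2$ cycles of length six with their shortest path metrics, at distance 3 from one another. Then $r_k=1$ and $r_{k-1}=3$. There are $3^{k/2}$ optimal clusterings, and the instance is not even $(1,\epsilon)$-perturbation resilient for $\epsilon<1/3$.

We show that the answer is no, and that it remains no if doubling the radius frees any bounded number of centers. The proof is constructive in both directions, so it strengthens the classical guarantee on all instances.

\subsection{Our results and techniques}

Throughout, $\log x$ stands for $\max(1,\log_2 x)$, and
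\[
\Lambda(s,k)=\min\{s^2\log s,\; s\log k\}.
\]

\begin{theorem}\label{thm:main}
There is a deterministic algorithm which, given a symmetric $k$-center instance and an integer $s\geq 1$, runs in time $n^{O(\Lambda(s,k))}$ and returns one of the following, reporting which:
\begin{enumerate}
\item[(a)] at most $k$ centers with radius $r^*$;
\item[(b)] at most $k-s$ centers with radius at most $2r^*$.
\end{enumerate}
In particular, it returns an optimal solution whenever $r_{k-s}>2r_k$.
\end{theorem}

To our knowledge, this is new already for $s=1$. Table~\ref{tab:results} compares our results with earlier ones.

\paragraph{One spare center.}
We view the balls of radius $r^*$ as a set system, and we call the set of optimal clusters that a ball meets its \emph{trace}. Traces can overlap in complicated ways. In Section~\ref{sec:one}, we discard the balls that fail a local consistency test, and we prove that if two remaining traces cross, then three clusters can be served by two centers at radius $2r^*$, with help from the other centers. So either we save a center or the traces are laminar. In the second case a dynamic program finds an optimal solution, although it never learns the traces.

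\paragraph{Many spare centers.}
Savings made in different places need not add up, because one saving may rely on centers that another has moved. A minimax argument shows that if we cannot save $s$ centers, then guessing $O(s\log k)$ optimal balls makes the traces laminar. This gives quasi-polynomial time. Our main technical step, in Section~\ref{sec:many}, removes the dependence on $k$ from the number of guesses. If crossings survive every small guess, then two independent random guesses yield two partial solutions which together save $s$ centers at once.

\paragraph{Hardness.}
In Section~\ref{sec:hard}, we observe that $k$-center is NP-hard when $r_{k-1}=2r_k$, and that the exponent in Theorem~\ref{thm:main} cannot be $o(s)$ under the Exponential Time Hypothesis (ETH). We also show that asymmetric $k$-center is NP-hard however sharp the elbow is. This contrasts with 2-perturbation resilience, under which both versions are easy \cite{bhw}.

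\paragraph{$k$-center under $(2,\epsilon)$-perturbation resilience.}
Let $\kappa$ be the largest number of optimal clusters that together contain at most $\epsilon n$ points. In Section~\ref{sec:pr}, we solve $(2,\epsilon)$-perturbation resilient instances exactly in time $n^{O(\Lambda(\kappa+1,k))}$, by applying Theorem~\ref{thm:main} with $s=O(\kappa+1)$. Here $\epsilon$ may depend on $n$. For symmetric $k$-center, this closes the gap between the upper bound of 3 and the lower bound of 2 in \cite{bhw}.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|p{2.6cm}||p{4.4cm}|p{5.2cm}|p{2cm}|}
\hline
\textbf{Assumption} & \textbf{Previously} & \textbf{This paper} & \textbf{Theorem}\\ \hline\hline
None & $k$ centers, radius $2r^*$ \cite{gonzalez,hs85} & Optimal, or $k-s$ centers with radius $2r^*$ & \ref{thm:main}\\ \hline
$r_{k-s}>2r_k$ & $k$ centers, radius $2r^*$ & Optimal & \ref{thm:main}\\ \hline
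$(\alpha,\epsilon)$-perturbation resilience & Optimal for $\alpha=3$ and cluster sizes $>\max(2\epsilon n,3)$ \cite{bhw} & Optimal for $\alpha=2$ and cluster sizes $\geq\delta\epsilon n$ & \ref{thm:pr}\\ \hline
\end{tabular}
\caption{Polynomial time guarantees for symmetric $k$-center, for any fixed $s\geq1$ and $\delta>0$.}\label{tab:results}
\end{table}

\subsection{Related work}

\paragraph{Clustering.}
The 2-approximations for $k$-center are due to Gonzalez \cite{gonzalez} and to Hochbaum and Shmoys \cite{hs85}, whose maximal packing is the starting point of our algorithm. The latter authors also gave a 3-approximation for $k$-supplier \cite{hs86}. Jin et al.\ \cite{jkvw} go below the factor 2 in graphs, with a small additive error, in running times whose exponent grows with $k$.

\paragraph{Perturbation resilience.}
The notion is due to Bilu and Linial \cite{bl}. For center-based clustering, the resilience needed for exact recovery was lowered from 3 \cite{abs12} to $1+\sqrt2$ \cite{bali}, and then to 2, first for $k$-center \cite{bhw} and later in general \cite{amm}. The $(\alpha,\epsilon)$ version was introduced by Balcan and Liang \cite{bali}. Chekuri and Gupta \cite{cg} showed that the standard linear program for $k$-center either yields an optimal solution or certifies that the instance is not 2-perturbation resilient. Theorem~\ref{thm:main} is a dichotomy of a similar kind, but its second outcome is itself an improved solution. The exact results for symmetric $k$-center in \cite{bhw,cg} concern instances in which points of different optimal clusters are more than $r^*$ apart, a property that is not available to us. Recently, Ravichandran and Reyzin \cite{rr} used a cluster freed by merging to solve stable instances of the sum-of-radii objective.

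\paragraph{Other stability notions.}
Ostrovsky et al.\ \cite{orss} introduced the elbow condition for $k$-means and used it to find near-optimal solutions. Awasthi, Blum, and Sheffet \cite{abs10} obtained approximation schemes for $k$-median and Euclidean $k$-means under any constant gap between the costs for $k-1$ and $k$ centers. For $k$-center, we find a threshold on the gap above which the problem is exactly solvable. Our proof in Section~\ref{sec:pr} uses resilience only through approximation stability \cite{bbg}.

\paragraph{Domination and other tools.}
In graph terms, we compare the domination number with the distance-2 domination number. Raczek \cite{raczek} characterized the trees and unicyclic graphs in which they are equal. Lemma~\ref{lem:loose} is a local form of the bipartite case of Sumner's theorem \cite{sumner}: a connected graph in which every maximal matching is perfect is complete or complete bipartite. Lemma~\ref{lem:minimax} is modeled on the fact that digraphs of bounded independence number have bounded fractional domination number \cite{hlnt}. Our consistency test is a relaxation in the style of Sherali and Adams \cite{sa}, and the two samples in Section~\ref{sec:many} are inspired by the proof of the $\epsilon$-net theorem \cite{hw}.

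\section{Preliminaries and basic properties}\label{sec:prelim}

An instance consists of a set $S$ of $n$ points, a metric $d$, and an integer $1\leq k<n$. The \emph{radius} of $X\subseteq S$ is $\max_{v\in S}\min_{x\in X}d(x,v)$. We set $r_j=\infty$ for $j\leq0$. In \emph{asymmetric} $k$-center, which appears only in Theorem~\ref{thm:hard}, $d$ obeys the triangle inequality but need not be symmetric.

\subsection{Covers and dominating sets}

Let $\F$ be a family of nonempty subsets of a set $U$ of points. A \emph{cover} is a subfamily whose union is $U$. A point \emph{dominates} every point with which it shares a set of $\F$, and a set of points dominates whatever its members dominate. A \emph{packing} is a set of points no two of which share a set. If a cover exists, then a maximal packing inside $V\subseteq U$ dominates $V$. For set systems, we write $n=|U|+|\F|$. We prove the following general form of Theorem~\ref{thm:main}.

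\begin{theorem}\label{thm:sets}
There is an algorithm which, given $(U,\F)$, $k$, and $s\geq1$, runs in time $n^{O(\Lambda(s,k))}$ and returns a cover of size at most $k$, or returns at most $k-s$ points that dominate $U$, or correctly reports that there is no cover of size at most $k$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Go through the pairwise distances $r$ in increasing order, and apply Theorem~\ref{thm:sets} to the balls of radius $r$. Stop at the first $r$ for which a cover or a dominating set is returned. Then $r\leq r^*$. A cover gives outcome (a). Two points in a common ball are at distance at most $2r$, so a dominating set gives outcome (b).
\end{proof}

Two other problems fit the same framework. In $k$-supplier, the centers must be chosen from a given set of facilities, and only a given set of clients must be served. For a graph, let $\gamma$ (respectively $\gamma_2$) be the size of a smallest set within distance 1 (respectively 2) of every vertex.

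\begin{corollary}
For $k$-supplier, in time $n^{O(\Lambda(s,k))}$ one can find an optimal solution or at most $k-s$ facilities with at most three times the optimal radius. A minimum dominating set of a graph can be found in time $n^{O(s^2\log s)}$, where $s=\gamma-\gamma_2+1$.
\end{corollary}

\begin{proof}
For the first claim, repeat the proof above with the sets of clients within distance $r$ of each facility. If a dominating set is returned, replace each of its points by a facility within distance $r$. For the second, use the closed neighborhoods. For $s=1,2,\dots$, find the least $k$ at which a cover or a dominating set is returned, so $k\leq\gamma$. A cover is then minimum, and the other outcome is impossible once $s>\gamma-\gamma_2$.
\end{proof}

\subsection{Colored instances}

We first reduce to the case in which the unknown cover is a partition and we know one point in each part.

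\begin{definition}
A \emph{colored instance} is a set system $(U,\F)$ with points $p_1,\dots,p_m$ such that
\begin{enumerate}
\item every set of $\F$ contains exactly one $p_i$, and $i$ is called its \emph{color};
\item there are sets $C_1,\dots,C_m\in\F$ that partition $U$, with $p_i\in C_i$.
\end{enumerate}
The sets $C_i$ are fixed for the analysis and are unknown to the algorithm.
\end{definition}

For $I\subseteq[m]$, let $C_I=\bigcup_{i\in I}C_i$, and let $U_I$ be the set of points that lie only in sets with colors in $I$. Then $U_I\subseteq C_I$, and $U_I\subseteq U_K$ whenever $I\subseteq K$. Every point outside $U_I$ is dominated by some $p_g$ with $g\notin I$.

\begin{definition}
A colored instance is \emph{reducible} if there is a set $I$ of at most $6s$ colors such that $U_I$ is dominated by at most $|I|-s$ points of $U$. Otherwise it is \emph{irreducible}.
\end{definition}

Exhaustive search tests reducibility in time $n^{O(s)}$. If the instance is reducible, then adding $\{p_g\mid g\notin I\}$ gives at most $m-s$ points that dominate $U$. Sections~\ref{sec:one} and~\ref{sec:many} handle the other case.

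\begin{theorem}\label{thm:colored}
In an irreducible colored instance, a cover of size $m$ can be found in time $n^{O(\Lambda(s,m))}$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:sets} from Theorem~\ref{thm:colored}]
We make $O(s)$ guesses by enumeration, stop each branch at the time bound, and verify every candidate output. If no branch succeeds, we report that there is no cover. So assume that $\mathcal C$ is a cover of size at most $k$. We show that some branch succeeds.

Form the graph on $\mathcal C$ in which intersecting sets are adjacent. Suppose it has a matching of size $s$. Guess a common point of each matched pair, and add a maximal packing of the points that these do not dominate. The packing lies in the other sets of $\mathcal C$, so it has at most $k-2s$ points. We obtain a dominating set of size at most $k-s$.

Otherwise, guess the family $\X_1$ of the fewer than $2s$ sets in a maximal matching. The sets in $\mathcal C\setminus\X_1$ are pairwise disjoint. Compute a maximal packing $P$ inside $U\setminus\bigcup\X_1$. Together with one point from each set of $\X_1$, it dominates $U$, so we are done unless $|P|+|\X_1|>k-s$. In that case, fewer than $s$ sets of $\mathcal C\setminus\X_1$ miss $P$. Guess the family $\X_2$ of these sets, and put
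\[
\X=\X_1\cup\X_2,\qquad U'=U\setminus\bigcup\X,\qquad \F'=\{A\cap U'\mid A\in\F,\ A\cap P\neq\emptyset\}.
\]
With the points of $P$, this is a colored instance. Its partition comes from $\mathcal C\setminus\X$, and it has $m=|P|\leq k-|\X|$ colors. If it is reducible, then at most $m-s$ points dominate $U'$, and we add one point from each set of $\X$. If not, then Theorem~\ref{thm:colored} covers $U'$ with $m$ sets, and we add $\X$.
\end{proof}

\section{$k$-center with one spare center}\label{sec:one}

In this section, we give the algorithm for Theorem~\ref{thm:colored}, and we prove that it succeeds in polynomial time for $s=1$ and in time $n^{O(s\log m)}$ in general. Fix an irreducible colored instance.

\subsection{The algorithm}

The \emph{trace} of $A\in\F$ is $N(A)=\{i\mid A\cap C_i\neq\emptyset\}$. It contains the color of $A$. Two traces \emph{cross} if they intersect and neither contains the other, and a family of traces is \emph{laminar} if no two cross. Laminar traces are all we need.

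\begin{lemma}\label{lem:dp}
Given a subfamily $\G\subseteq\F$ that contains $C_1,\dots,C_m$ and has laminar traces, a cover of size $m$ can be found in polynomial time.
\end{lemma}

\begin{proof}
For $A\in\G$, let $H_A$ be the hypergraph on $U\setminus A$ whose edges are the sets of $\G$ disjoint from $A$. A \emph{piece} is $U$ or the vertex set of a connected component of some $H_A$. There are $O(n^2)$ pieces. In order of size, compute for each piece $Q$
\[
f(Q)=\min_A\Big(1+\sum_{Q'}f(Q')\Big),
\]
where $A\in\G$ ranges over the subsets of $Q$ for which $Q\setminus A$ is a union of components of $H_A$, and $Q'$ ranges over those components. An empty minimum is $\infty$. A finite value comes with a cover of $Q$ by $f(Q)$ sets.

We show by induction on $|I|$ that $f(C_I)\leq|I|$ whenever $C_I$ is a piece and $I$ is $[m]$ or the trace of a set in $\G$. Pick $j\in I$ and take $A=C_j$. The edges of $H_A$ are the sets of $\G$ whose traces omit $j$. Since every singleton is a trace, the maximal traces omitting $j$ partition $[m]\setminus\{j\}$. Let $I'$ be one of them. No edge of $H_A$ meets both $C_{I'}$ and its complement, and a set with trace $I'$ connects the edges $C_i$, $i\in I'$. So $C_{I'}$ is a component. If $I'$ meets $I$, then $I'\subseteq I$ by laminarity, because $j\notin I'$. Therefore $C_I\setminus C_j$ is a union of such components, and induction gives $f(C_I)\leq1+(|I|-1)$. Finally, take $I=[m]$.
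\end{proof}

To find such a subfamily, we guess a few of the sets $C_i$ and then prune. For $J\subseteq[m]$, define
\[
\F^J=\{A\in\F\mid \text{for all } g\in J,\ A=C_g\text{ or }A\cap C_g=\emptyset\}.
\]
The following is immediate.

\begin{fact}\label{fact:guess}
$\F^J$ contains $C_1,\dots,C_m$. For $g\in J$, its only set of color $g$ is $C_g$. If $A\in\F^J$ and $|N(A)|\geq2$, then $N(A)\cap J=\emptyset$.
\end{fact}

A \emph{local cover} on $K\subseteq[m]$ is a tuple $\sigma=(\sigma_i)_{i\in K}$ of sets of $\F$, where $\sigma_i$ has color $i$, whose union contains $U_K$. Its restriction to $I\subseteq K$ is a local cover on $I$, since points of $U_I$ lie only in sets with colors in $I$.

\begin{definition}
A \emph{system of level $L$} on a subfamily of $\F$ assigns to each set $K$ of at most $L$ colors a distribution $D_K$ over local covers on $K$ with sets from that subfamily, such that $D_I$ is the marginal of $D_K$ whenever $I\subseteq K$. A set $A$ of color $a$ \emph{survives} in the subfamily at level $L$ if $\Pr[\sigma_a=A]>0$ in some such system.
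\end{definition}

Survival is decided by a linear program of size $n^{O(L)}$. Every $C_i$ survives in every $\F^J$, and raising the level can only remove survivors. In a system of level $L$, an event determined by the sets of at most $L$ colors has a well-defined probability. A local cover of positive probability extends to one of positive probability on any larger set of at most $L$ colors. We may also \emph{condition} on a local cover on $K$ of positive probability: for each $K'$, condition $D_{K\cup K'}$ on it and take the marginal on $K'$. The result is a system of level $L-|K|$ in which $\sigma_i$ is constant for $i\in K$.

\begin{algorithm}[h]
\caption{\textsc{Covering an irreducible colored instance}}\label{alg:main}
\textbf{Input:} $(U,\F)$, points $p_1,\dots,p_m$, parameter $L$.

For each family $\mathcal Y\subseteq\F$ of at most $L$ sets:
\begin{itemize}
\item \textbf{Guess.} Keep the sets $A\in\F$ such that for all $B\in\mathcal Y$, $A=B$ or $A\cap B=\emptyset$.
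\item \textbf{Prune.} Let $\G$ consist of the sets that survive in this subfamily at level $L$.
\item \textbf{Cover.} Run the dynamic program of Lemma~\ref{lem:dp} on $\G$.
\end{itemize}
\textbf{Output:} the smallest cover found.
\end{algorithm}

Algorithm~\ref{alg:main} runs in time $n^{O(L)}$. It succeeds if, for some $J$ with $|J|\leq L$, the survivors in $\F^J$ at level $L$ have laminar traces.

\subsection{Crossing traces save a center}

Call a set of two or three colors \emph{small}. We look for a way to serve a small set $I$ with $|I|-1$ points. The next definition says when this becomes impossible once the points $p_g$, $g\in R$, may no longer help.

\begin{definition}
A set $R$ of colors \emph{blocks} a small set $I$ if $R\cap I\neq\emptyset$, or if $C_I\cap U_{I\cup R}$ cannot be dominated by $|I|-1$ points.
\end{definition}

If $R$ blocks $I$, then so does every superset of $R$.

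\begin{lemma}\label{lem:minimax}
Among any $s$ small sets, not necessarily distinct, one is blocked by the union of the others. Moreover, there is a random set $\mathbf R$ of at most $6s$ colors that blocks each small set with probability at least $\frac12$.
\end{lemma}

\begin{proof}
Suppose that none of $I_1,\dots,I_s$ is blocked by the union of the others. Then they are disjoint. Let $I$ be their union. Each $C_{I_t}\cap U_I$ is dominated by $|I_t|-1$ points, and these sets cover $U_I$. This contradicts irreducibility.

For the second claim, take any distribution over small sets and draw $I_1,\dots,I_{2s}$ independently. By the first claim, fewer than $s$ of them are not blocked by the union of the other $2s-1$. By symmetry, $I_2\cup\dots\cup I_{2s}$ blocks $I_1$ with probability at least $\frac12$. So for every distribution over small sets, some fixed set of at most $6s$ colors blocks a sample with probability at least $\frac12$. The minimax theorem gives $\mathbf R$.
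\end{proof}

For a local cover $\sigma$, a color $g$ in its domain, and any color $j$, write $g\to j$ if $\sigma_g$ meets $C_j$. Always $g\to g$. A \emph{loose triple} is a triple $(j,i,l)$ of colors in the domain with
\[
j\to i,\qquad i\to l,\qquad l\not\to j.
\]
Necessarily $j\neq l$, but we allow $i\in\{j,l\}$, in which case $j\to l$. If $\sigma$ has no loose triple, then $\to$ is an equivalence relation on its domain: taking $i=j$ gives symmetry, and transitivity follows. Each color of a loose triple lies in a trace $N(\sigma_j)$ or $N(\sigma_i)$ of size at least two. So by Fact~\ref{fact:guess}, if $\sigma$ uses sets of $\F^J$, then its loose triples avoid $J$.

\begin{lemma}\label{lem:loose}
Let $(j,i,l)$ be a loose triple of a local cover $\sigma$, and let $I=\{j,i,l\}$. Let $R$ be a subset of the domain of $\sigma$, disjoint from $I$, such that $g\not\to j$ for all $g\in R$. Then $R$ does not block $I$.
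\end{lemma}

\begin{proof}
If $|I|=2$, take one point in $\sigma_j\cap C_l$. If $|I|=3$, take one point in $\sigma_j\cap C_i$ and one in $\sigma_i\cap C_l$. In both cases, these $|I|-1$ points dominate $C_g$ for all $g\in I\setminus\{j\}$, and $\sigma_g$ for all $g\in I\setminus\{l\}$. A point of $C_j\cap U_{I\cup R}$ lies in $\sigma_g$ for some $g\in I\cup R$. Then $g\to j$, so $g\in I\setminus\{l\}$, and the point is dominated.
\end{proof}

\begin{lemma}\label{lem:cross}
Let $A$ and $B$ have crossing traces, and let $I=\{i,h,l\}$, where $i\in N(A)\setminus N(B)$, $h\in N(A)\cap N(B)$, and $l\in N(B)\setminus N(A)$. Let $R$ be disjoint from $N(A)\cup N(B)$. Suppose there are local covers $\sigma$ containing $A$ and $\tau$ containing $B$, neither with a loose triple, whose domains include $I\cup R$. Then $R$ does not block $I$.
\end{lemma}

\begin{proof}
For $\sigma$, the equivalence class of the color of $A$ is the intersection of $N(A)$ with the domain. This class meets $I\cup R$ in exactly $\{i,h\}$. Hence $\sigma_h$ meets $C_i$, and no $\sigma_g$ with $g\in\{l\}\cup R$ meets $C_i\cup C_h$. In the same way, $\tau_h$ meets $C_l$, and no $\tau_g$ with $g\in\{i\}\cup R$ meets $C_h\cup C_l$. Therefore
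\begin{equation}\label{eq:cross}
(C_i\cup C_h)\cap U_{I\cup R}\subseteq\sigma_i\cup\sigma_h,\qquad (C_h\cup C_l)\cap U_{I\cup R}\subseteq\tau_h\cup\tau_l.
\end{equation}

Case 1: there is a point $q\in\sigma_i\cap\tau_l$. Then $q$ and $p_h$ dominate $\sigma_i\cup\sigma_h\cup\tau_h\cup\tau_l$, which contains $C_I\cap U_{I\cup R}$.

Case 2: $\sigma_i\cap\tau_l=\emptyset$. Take one point in $\sigma_h\cap C_i$ and one in $\tau_h\cap C_l$. They dominate $C_i\cup C_l\cup\sigma_h\cup\tau_h$. By \eqref{eq:cross}, an undominated point of $C_h\cap U_{I\cup R}$ would lie in $\sigma_i\cap\tau_l$, so there is none.
\end{proof}

\begin{theorem}\label{thm:log}
Algorithm~\ref{alg:main} succeeds with $L=4$ if $s=1$, and with $L=O(s\log m)$ for every $s$.
\end{theorem}

\begin{proof}
First we find a set $J$ that blocks every small set. If $s=1$, then $J=\emptyset$ does so, by the first claim of Lemma~\ref{lem:minimax}. In general, there are at most $m^3$ small sets, so the union of $\lceil3\log m\rceil+1$ independent copies of $\mathbf R$ does so with positive probability.

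By Lemma~\ref{lem:loose} with $R=J$, a local cover from $\F^J$ whose domain includes $J$ has no loose triple. Suppose that $A$ and $B$ survive in $\F^J$ at level $|J|+4$ and have crossing traces, and choose $I$ as in Lemma~\ref{lem:cross}. Their traces avoid $J$ by Fact~\ref{fact:guess}. Each of them belongs to a local cover from $\F^J$ whose domain includes $I\cup J$. By Lemma~\ref{lem:cross}, $J$ does not block $I$, a contradiction. So the survivors have laminar traces.
\end{proof}

\section{$k$-center with many spare centers}\label{sec:many}

In this section, we show that the number of guesses can be made independent of $m$. Then we give the lower bounds.

\subsection{Polynomial time for every fixed $s$}

\begin{theorem}\label{thm:const}
In an irreducible colored instance, there is a set $J$ of $O(s^2\log s)$ colors such that the survivors in $\F^J$ at level $24s$ have laminar traces.
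\end{theorem}

Theorems~\ref{thm:log} and~\ref{thm:const} together prove Theorem~\ref{thm:colored}, and hence Theorem~\ref{thm:main}.

\paragraph{Proof idea.}
We no longer try to block every small set. Instead, we weight the colors by how often they occur in $\mathbf R$, and we call a set wide if its trace has large weight. Since $\mathbf R$ blocks every small set half of the time, a crossing that survives the pruning forces many colors to use wide sets. Now suppose that crossings survive for two independent random guesses $J$ and $J'$. A wide set that is compatible with $J$ is very likely to meet many clusters indexed by $J'$, and vice versa. This produces the configuration of the next lemma, which saves $s$ centers.

\paragraph{Formal analysis.}

\begin{lemma}\label{lem:two}
Let $X=\{x_1,\dots,x_{2s}\}$, $Y=\{y_1,\dots,y_{2s}\}$, and $Z=\{z_1,\dots,z_{2s}\}$ be disjoint sets of $2s$ colors each, and let $\sigma,\tau$ be local covers on $I=X\cup Y\cup Z$. Suppose that for all $t$,
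\[
\sigma_{z_t}=C_{z_t},\qquad \tau_{x_t}=C_{x_t},\qquad \sigma_{y_t}\cap C_{x_t}\neq\emptyset,\qquad \tau_{y_t}\cap C_{z_t}\neq\emptyset.
\]
Then the instance is reducible.
\end{lemma}

\begin{proof}
Join $x\in X$ to $z\in Z$ if $\sigma_x\cap\tau_z\neq\emptyset$. Let $M$ be a maximal matching in this bipartite graph, and pick a point of $\sigma_x\cap\tau_z$ for each edge $xz\in M$. Every point of $U_I$ lies in $\sigma_g\cap\tau_h$ for some $g,h\in I$.

Case 1: $|M|\geq s$. Add $p_g$ for each $g\in I$ not matched by $M$, for a total of at most $6s-|M|\leq5s$ points. They meet $\sigma_g$ for all $g\in X\cup Y$, and $\tau_h$ for all $h\in Y\cup Z$. An undominated point of $U_I$ would lie in $\sigma_z\cap\tau_x=C_z\cap C_x$ for some $z\in Z$ and $x\in X$. This set is empty.

Case 2: $|M|<s$. For each $t$, add a point of $\sigma_{y_t}\cap C_{x_t}$ and a point of $\tau_{y_t}\cap C_{z_t}$, for a total of at most $5s$ points. They meet $\sigma_g$ for all $g\in Y\cup Z$, and $\tau_h$ for all $h\in X\cup Y$. An undominated point of $U_I$ would lie in $\sigma_x\cap\tau_z$ for some unmatched $x\in X$ and $z\in Z$, contradicting the maximality of $M$.

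In both cases, at most $|I|-s$ points dominate $U_I$.
\end{proof}

Since $|\mathbf R|\leq6s$, there is a probability distribution $\mu$ on $[m]$ with $\Pr[g\in\mathbf R]\leq6s\,\mu(g)$ for all $g$. Set
\[
\beta=\frac1{96s},\qquad T=\lceil4000\,s^2\ln(192s)\rceil.
\]
A color $g$ is \emph{popular} if $\mu(g)\geq1/T$. Let $\nu(g)=0$ for popular colors, and $\nu(g)=\mu(g)$ for the others. A set $J$ is \emph{admissible} if it contains all popular colors and $|J|\leq2T$. A set $A\in\F$ is \emph{wide} if $\nu(N(A))\geq\beta$. For a system $D$, let $W(D)$ be the set of colors $y$ such that $\sigma_y$ is wide with positive probability. We say that $D$ \emph{fixes} a loose triple $(j,i,l)$ if $\sigma_j,\sigma_i,\sigma_l$ are constant and make this triple loose.

\begin{lemma}\label{lem:in}
Let $J$ be admissible, and let $D$ be a system on $\F^J$ of level at least $6s+3$ that fixes a loose triple $(j,i,l)$. Then $\sum_g\nu(g)\Pr_D[g\to j]\geq4\beta$.
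\end{lemma}

\begin{proof}
Let $I=\{j,i,l\}$, and let $R$ be a set of at most $6s$ colors that blocks $I$. By Lemma~\ref{lem:loose}, either $R$ meets $I$, or every local cover in the support of $D_{I\cup R}$ has $g\to j$ for some $g\in R$. In both cases, $|R\cap I|+\sum_{g\in R}\Pr_D[g\to j]\geq1$. Taking the expectation over $\mathbf R$ gives
\[
\frac12\leq6s\Big(\mu(I)+\sum_g\mu(g)\Pr_D[g\to j]\Big).
\]
Since $I$ avoids $J$, we have $\mu(I)\leq3/T\leq4\beta$. A popular color $g$ has $\sigma_g=C_g$ and $g\neq j$, so it contributes nothing to the sum. The claim follows because $\frac1{12s}=8\beta$.
\end{proof}

Lemma~\ref{lem:in} says that many sets meet one cluster. We need the reverse: sets that meet many clusters. We obtain them by counting walks in two ways.

\begin{lemma}\label{lem:walk}
Let $J$ be admissible, and let $D$ be a system on $\F^J$ of level at least $18s$ that fixes a loose triple $(j,i,l)$. Then $\nu(W(D))\geq\beta$.
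\end{lemma}

\begin{proof}
Let $W=W(D)$, and suppose that $\nu(W)<\beta$. A color outside $W$ never receives a wide set, and conditioning preserves this.

First we arrange that $j\notin W$. If $j\in W$, then the constant set $\sigma_j$ is wide, so there is a color $h\in N(\sigma_j)\setminus W$. Condition on any possible value of $\sigma_h$. Since $\nu(W\cup N(\sigma_h))<2\beta$, Lemma~\ref{lem:in} gives a color $g\notin W\cup N(\sigma_h)$ with $\Pr[g\to j]>0$. Condition on a value of $\sigma_g$ that meets $C_j$. The new system fixes the loose triple $(g,j,h)$, and $g\notin W$. So, keeping the same $W$, we may assume that $j\notin W$ and that the level is at least $16s$.

Put $g_0=j$. For $0\leq t\leq7s$, define
\[
w_t=\sum_{g_1,\dots,g_t\notin W}\nu(g_1)\cdots\nu(g_t)\,\Pr\big[g_u\to g_{u-1}\text{ and }g_{u-1}\not\to g_u\text{ for all }1\leq u\leq t\big],
\]
so that $w_0=1$. For $t<7s$, condition on values of $\sigma_{g_1},\dots,\sigma_{g_t}$ for which the event holds. The resulting system has level at least $9s\geq6s+3$. It fixes a loose triple that begins with $g_t$, namely $(g_t,g_t,g_{t-1})$ if $t\geq1$, and the given triple if $t=0$. As $g_t\notin W$, we have $\nu(W\cup N(\sigma_{g_t}))<2\beta$. So by Lemma~\ref{lem:in}, in the conditioned system,
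\[
\sum_{g\notin W\cup N(\sigma_{g_t})}\nu(g)\Pr[g\to g_t]\geq2\beta.
\]
It follows that $w_{t+1}\geq2\beta w_t$, and therefore $w_{7s}\geq(2\beta)^{7s}$.

For the upper bound, define for $1\leq t\leq7s$
\[
v_t=\sum_{g_1,\dots,g_t\notin W}\nu(g_1)\cdots\nu(g_t)\,\Pr[g_t\to g_{t-1}\to\dots\to g_1].
\]
Then $w_t\leq v_t$ and $v_1\leq1$. For $t\geq2$, the event is determined by $\sigma_{g_2},\dots,\sigma_{g_t}$. Fixing these sets and summing over $g_1$ contributes a factor of at most $\nu(N(\sigma_{g_2}))<\beta$. Thus $v_t\leq\beta v_{t-1}$, and $w_{7s}\leq\beta^{7s-1}$.

The two bounds give $2^{7s}\leq1/\beta=96s$, which is false for every $s\geq1$.
\end{proof}

\begin{lemma}\label{lem:robust}
Let $J$ be admissible, and suppose that two survivors in $\F^J$ at level $24s$ have crossing traces. Then there is a system $D^J$ on $\F^J$ of level at least $20s$ such that $\nu(W(D'))\geq\beta$ for every system $D'$ obtained from $D^J$ by conditioning on fewer than $2s$ colors.
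\end{lemma}

\begin{proof}
Call the survivors $A$ and $B$, with colors $a$ and $b$. By conditioning, there are two systems of level $24s-1$, one in which $\sigma_a=A$ always, and one in which $\sigma_b=B$ always.

Case 1: one of the two systems gives positive probability to a local cover with a loose triple. Let $D^J$ be that system conditioned on the at most three sets of the triple. It has level at least $20s$. Every $D'$ has level at least $18s$ and fixes the same triple, so Lemma~\ref{lem:walk} applies.

Case 2: neither system does. Choose $I$ as in Lemma~\ref{lem:cross}. For any set $R$ of at most $6s$ colors, the two systems supply local covers on $I\cup R\cup\{a\}$ and $I\cup R\cup\{b\}$ without loose triples. By Lemma~\ref{lem:cross}, $R$ can block $I$ only if it meets $N(A)\cup N(B)$. Hence
\[
\frac12\leq6s\big(\mu(N(A))+\mu(N(B))\big).
\]
Both traces avoid $J$, so $\mu=\nu$ on them, and without loss of generality $\nu(N(A))\geq4\beta$. Let $D^J$ be the system in which $\sigma_a=A$. Take $y\in N(A)$ and any color $g$. With probability one, $\to$ is an equivalence relation on $\{a,y,g\}$ and $a\to y$, so $y\to g$ if and only if $a\to g$. Thus $N(\sigma_y)=N(A)$ with probability one, and $N(A)\subseteq W(D')$ for every $D'$.
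\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:const}]
Suppose that no admissible $J$ has the stated property. For each admissible $J$, fix a system $D^J$ as in Lemma~\ref{lem:robust}. Say that $J$ \emph{supports} a sequence $(y_1,\dots,y_{2s})$ if $J$ is admissible, the $y_t$ are distinct colors, and $D^J$ gives positive probability to a local cover on these colors in which all sets are wide.

\emph{One sequence is supported by many guesses.} Fix an admissible $J$, and draw $y_1,\dots,y_{2s}$ independently from $\mu$. Suppose that we have chosen wide sets for $y_1,\dots,y_t$, where $t<2s$, and let $D'$ be $D^J$ conditioned on them. With probability at least $\beta-2s/T\geq\beta/2$, the color $y_{t+1}$ lies in $W(D')$, is not popular, and differs from $y_1,\dots,y_t$. In that case we can choose a wide set for it as well. So $J$ supports the sequence with probability at least $(\beta/2)^{2s}$.

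Now let $J$ contain each color $g$ independently with probability $\min(1,T\mu(g))$. It contains all popular colors and has expected size at most $T$, so it is admissible with probability at least $\frac12$. By averaging, there is a fixed sequence $(y_1,\dots,y_{2s})$ that $J$ supports with probability at least
\[
\rho=\tfrac12(\beta/2)^{2s}=\tfrac12(192s)^{-2s}.
\]
Let $Y=\{y_1,\dots,y_{2s}\}$. For each $J$ that supports this sequence, fix a local cover $\sigma^J$ on $Y$ that witnesses it.

\emph{Two independent guesses.} Let $J'$ be an independent copy of $J$. For a fixed wide set $A$, the quantity $|N(A)\cap J'|$ is a sum of independent indicators with mean at least $T\beta\geq4s$. By the Chernoff bound, it is less than $2s$ with probability at most $e^{-T\beta/8}\leq(192s)^{-5s}$. We apply this to the $2s$ sets of $\sigma^J$, which do not depend on $J'$, and symmetrically to the sets of $\sigma^{J'}$. Since $4s(192s)^{-5s}<\rho^2$, there are sets $J$ and $J'$ that both support the sequence and for which $\sigma=\sigma^J$ and $\tau=\sigma^{J'}$ satisfy
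\[
|N(\sigma_y)\cap J'|\geq2s\quad\text{and}\quad|N(\tau_y)\cap J|\geq2s\qquad\text{for all }y\in Y.
\]

\emph{The contradiction.} By Fact~\ref{fact:guess}, $N(\sigma_y)$ avoids $J$ and $N(\tau_y)$ avoids $J'$. Both contain $y$, so $Y$ avoids $J\cup J'$. Greedily choose distinct colors $x_t\in N(\sigma_{y_t})\cap J'$ and distinct colors $z_t\in N(\tau_{y_t})\cap J$, for $1\leq t\leq2s$. They form sets $X\subseteq J'\setminus J$ and $Z\subseteq J\setminus J'$, so $X$, $Y$, and $Z$ are disjoint. Extend $\sigma$ and $\tau$ to local covers on $X\cup Y\cup Z$ that have positive probability in $D^J$ and $D^{J'}$, respectively. By Fact~\ref{fact:guess}, $\sigma_z=C_z$ for $z\in Z$, and $\tau_x=C_x$ for $x\in X$. Lemma~\ref{lem:two} shows that the instance is reducible, a contradiction.
\end{proof}

\subsection{Hardness}\label{sec:hard}

We use three standard facts about deciding whether an $N$-vertex graph has a dominating set of size $q$. The problem is NP-hard, it is $W[2]$-hard with parameter $q$ \cite{df}, and under ETH it has no $f(q)N^{o(q)}$ time algorithm for any computable $f$ \cite{chkx}. As in \cite{hn}, the \emph{metric of a graph} puts adjacent vertices at distance 1 and all other pairs at distance 2. A nonempty proper subset then has radius 1 if it is dominating, and radius 2 otherwise.

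\begin{theorem}\label{thm:hard}
\begin{enumerate}
\item Unless $P=NP$, no polynomial time algorithm solves $k$-center on all instances with $r_{k-1}=2r_k$, and the factor 2 in Theorem~\ref{thm:main} cannot be lowered.
\item Under ETH, the guarantee of Theorem~\ref{thm:main} cannot be achieved in time $f(s)n^{o(s)}$. Unless $FPT=W[2]$, it cannot be achieved in polynomial time with $s=s(k)$ for any computable unbounded function $s(k)$.
\item For every fixed $M\geq2$ and $\delta>0$, asymmetric $k$-center is NP-hard to approximate within $2-\delta$, even when $r_{k-1}\geq Mr_k$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) In the metric of a graph with $2\leq\gamma<N$, the choice $k=\gamma$ gives $r_k=1$ and $r_{k-1}=2$. Running the algorithm for every $k$, with a time limit, and checking the outputs would determine $\gamma$. A smaller factor in Theorem~\ref{thm:main} would give a better-than-2 approximation.

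(2) Given a graph and $q<N$, take its metric and, for some $k\geq q$, add $k-q$ points at distance 5 from all other points. Then $r^*\leq2$, and $r^*=1$ if and only if $\gamma\leq q$. Radius $2r^*$ requires more than $k-q$ centers, so for $s\geq q$ the algorithm must return outcome (a). For the first claim, take $s=k=q$. For the second, take the least $k\geq q$ with $s(k)\geq q$, which depends only on $q$.

(3) Given a CNF formula with $k\geq2$ variables, create a point for each literal and each clause. Add arcs in both directions between opposite literals, and an arc from each literal to each clause containing it. Let $d(u,v)$ be the minimum of $2M$ and the length of a shortest path from $u$ to $v$. No arc enters a pair of opposite literals from outside, so $r_{k-1}=2M$, and $k$ centers with radius below $2M$ consist of one literal from each pair. Every such choice has radius at most 2, and it has radius 1 exactly when it satisfies the formula.
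\end{proof}

\section{$k$-center under $(2,\epsilon)$-perturbation resilience}\label{sec:pr}

We now apply Theorem~\ref{thm:main} to resilient instances. An \emph{optimal clustering} is a partition obtained by assigning each point to a nearest center in an optimal set of $k$ distinct centers, with ties broken in any way. Fix one, and denote it by $\OPT=\{C_1,\dots,C_k\}$. A clustering $\{C_1',\dots,C_k'\}$ is \emph{$\epsilon$-close} to $\OPT$ if $\sum_i|C_i\setminus C'_{\pi(i)}|\leq\epsilon n$ for some permutation $\pi$.

\begin{definition}[\cite{bali}]
An instance is \emph{$(\alpha,\epsilon)$-perturbation resilient} if, for every $d'$ with $d\leq d'\leq\alpha d$, all optimal clusterings under $d'$ are $\epsilon$-close to $\OPT$.
\end{definition}

Our algorithm needs this only for metrics $d'$, which is the weaker assumption of \cite{amm}. Recall that $\kappa$ is the largest number of clusters of $\OPT$ with total size at most $\epsilon n$. If all clusters have size at least $\delta\epsilon n$, then $\kappa\leq1/\delta$.

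\begin{theorem}\label{thm:pr}
Given a $(2,\epsilon)$-perturbation resilient instance of symmetric $k$-center, an optimal set of centers can be found in time $n^{O(\Lambda(\kappa+1,k))}$, without knowledge of $\epsilon$ or $\kappa$.
\end{theorem}

\paragraph{Proof idea.}
If many centers are spare, then they can be placed anywhere, and each placement must give a clustering close to $\OPT$. We follow the idea of \cite{bhw} that the clusters rank the candidate centers and cannot all have disjoint top two choices. Their rankings rely on majorities, which requires clusters larger than $2\epsilon n$. We let one random point rank for each cluster, and we place the spare centers at random.

\paragraph{Formal analysis.}
Fix a linear order on $S$ and use it to break all ties, so that each set of centers induces one clustering under $d$. The following is a version of an observation from \cite{bhw}.

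\begin{fact}\label{fact:approx}
In a $(2,\epsilon)$-perturbation resilient instance, every set of $k$ centers with radius at most $2r^*$ induces a clustering that is $\epsilon$-close to $\OPT$.
\end{fact}

\begin{proof}
Let $\phi(x)=\min(2x,\max(x,2r^*))$ and $d'=\phi\circ d$, so $d\leq d'\leq2d$. Since $\phi$ is nondecreasing and $\phi(x)/x$ is nonincreasing, $d'$ is a metric. Its optimal radius is $\phi(r^*)=\phi(2r^*)$, so the given centers are optimal under $d'$. A nearest center under $d$ is also a nearest center under $d'$.
\end{proof}

\begin{lemma}\label{lem:spare}
Let $q=16(\kappa+1)$. In a $(2,\epsilon)$-perturbation resilient instance with $n\geq k+q$, we have $r_{k-2q}>2r^*$.
\end{lemma}

\begin{proof}
Suppose that a set $X$ of $k-2q$ centers has radius at most $2r^*$. Fix a set $Z$ of $3q$ points outside $X$. Let $Y$ be obtained from $X\cup Z$ by deleting a uniformly random set of $q$ points of $Z$. Then $Y$ consists of $k$ centers and has radius at most $2r^*$. Independently, pick a uniformly random \emph{representative} from each $C_i$. A center of $Y$ is \emph{idle} if no representative is assigned to it. We bound the expected number of idle centers in two ways.

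\emph{Upper bound.} Fix $Y$. By Fact~\ref{fact:approx}, its clusters can be numbered so that the fractions $x_i=|C_i\setminus C_i'|/|C_i|$ satisfy $\sum_ix_i|C_i|\leq\epsilon n$. The center of $C_i'$ is idle with probability at most $x_i$. If $\sum_ix_i\geq\kappa+1$, then, because $0\leq x_i\leq1$, the sum $\sum_ix_i|C_i|$ is at least the total size of the $\kappa+1$ smallest clusters, which exceeds $\epsilon n$. So the expected number of idle centers is less than $\kappa+1$.

\emph{Lower bound.} Fix the representatives, and let $E$ be the expected number of idle centers over the choice of $Y$. Each representative ranks $X\cup Z$ by distance. Let $b$ be the number of representatives whose first choice is in $Z$. The others are always assigned to $X$, so at most $|X|+b$ centers are used. This gives
\begin{equation}\label{eq:few}
E\geq2q-b.
\end{equation}
Give each representative a \emph{shortlist}, which contains its first choice, and also its second choice if the first is in $Z$. Let $n_y$ be the number of shortlists containing $y$. There are $k+b$ entries on $k+q$ points, so $\sum_y(n_y-1)^+\geq b-q$, where $x^+=\max(x,0)$. Two representatives that both list $y$ are both assigned to $y$ if $y$ is kept and the at most two points of $Z$ that they prefer to $y$ are deleted. This has probability at least
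\[
\frac q{3q}\cdot\frac{q-1}{3q-1}\cdot\frac{2q}{3q-2}\geq\frac1{15}.
\]
Let $a_y$ be the number of representatives assigned to $y$. There are $k$ representatives and $k$ centers, so the number of idle centers is $\sum_y(a_y-1)^+$. Pairing one representative that lists $y$ with each of the others that list $y$ shows that $(a_y-1)^+$ has expectation at least $(n_y-1)^+/15$. Hence $15E\geq b-q$. Adding \eqref{eq:few} gives $E\geq q/16=\kappa+1$, which contradicts the upper bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pr}]
For $s=1,2,\dots$, do the following. If $n-k\leq s$, try all $\binom n{n-k}\leq n^s$ sets of centers and return the best. Otherwise, run the algorithm of Theorem~\ref{thm:main}, and stop if it reports outcome (a). The output is always optimal. By Lemma~\ref{lem:spare}, the process stops at some $s\leq32(\kappa+1)$.
\end{proof}

The constant 2 cannot be lowered, even when $\kappa=0$: unless $NP=RP$, no polynomial time algorithm solves $k$-center under $(2-\delta)$-perturbation resilience \cite{bhw}. A variant of the padding argument in \cite{bhw} shows that the exponent must also grow with $\kappa$.

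\begin{theorem}
Under ETH, for all fixed $\alpha\geq1$ and $\epsilon>0$, there is no $f(\kappa)n^{o(\kappa)}$ time algorithm that solves $k$-center under $(\alpha,\epsilon)$-perturbation resilience.
\end{theorem}

\begin{proof}
Given an $N$-vertex graph and $q<N$, take its metric and add $B=\lceil2q/\epsilon\rceil$ groups of $N$ points each. Distances inside a group are 1, and distances between any two of the $B+1$ parts are $3\alpha$. Let $k=q+B$. Then $\kappa\leq k=O(q)$, and $r^*=1$ if and only if $\gamma\leq q$.

Under any $\alpha$-perturbation, the optimal radius is at most $2\alpha$. So every part contains a center, no optimal cluster meets two parts, and at most $q-1$ groups are split. Any optimal clustering of a perturbation therefore agrees with $\OPT$ outside the graph and at most $2(q-1)$ groups. These contain fewer than $2qN\leq\epsilon n$ points, so the instance is $(\alpha,\epsilon)$-perturbation resilient.
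\end{proof}

\section{Conclusion}

The factor 2 for $k$-center has to be paid only on instances where it also frees centers, and any fixed number of centers can then be freed in polynomial time. As a result, an elbow in the cost curve is enough for exact optimization, with no assumption that the optimal clustering is unique or well separated. The same theorem shows that 2 is the threshold for solving symmetric $k$-center under $(\alpha,\epsilon)$-perturbation resilience when the clusters have size $\Omega(\epsilon n)$.

We have not determined the best exponent in Theorem~\ref{thm:main}. It is $O(\min\{s^2\log s,\,s\log k\})$, and it is not $o(s)$ under ETH. Our algorithm is also far from practical, and it would be interesting to know whether the case $s=1$ can be solved in time close to that of the greedy 2-approximations.

\end{document}
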